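\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\E{\mathbf E}\def\G{\mathbf G}\def\H{\mathbf H}\def\I{\mathbf I}
\def\J{\mathbf J}\def\K{\mathbf K}\def\M{\mathbf M}\def\N{\mathbf N}
\def\O{\mathbf O}\def\P{\mathbf P}\def\Q{\mathbf Q}\def\R{\mathbf R}
\def\S{\mathbf S}\def\U{\mathbf U}\def\V{\mathbf V}\def\W{\mathbf W}
\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}
\def\e{\mathbf e}\def\g{\mathbf g}\def\u{\mathbf u}\def\v{\mathbf v}
\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\Si{\boldsymbol\Sigma}\def\Ome{\boldsymbol\Omega}\def\Ps{\boldsymbol\Psi}
\def\Pii{\boldsymbol\Pi}\def\De{\boldsymbol\Delta}\def\Th{\boldsymbol\Theta}
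\def\Ph{\boldsymbol\Phi}\def\Ga{\boldsymbol\Gamma}
\def\OM{\mathcal O}\def\HM{\mathcal H}\def\RB{\mathbb R}\def\EB{\mathbb E}
\def\rk{\operatorname{rank}}\def\tr{\operatorname{tr}}

\title{Nearly Tight Communication Bounds for Generalized Matrix Approximation with Any Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized matrix approximation asks for a $c\times r$ core $\X$ of rank at most $k\le\min(c,r)$ that minimizes $\|\A-\M\X\N\|_F$. We study how much communication a $(1+\epsilon)$ approximation needs when $\A$, $\M$ and $\N$ are additively shared among $s\ge2$ servers. Up to the word length and polylogarithmic factors, the answer is
\[
s\Big(c^2+r^2+\frac{(c+r)k}{\epsilon}+\frac{k\min\{k,\,c-k,\,r-k\}}{\epsilon^2}\Big).
\]
Protocols may be interactive and use public randomness, and local computation is free. The upper bound holds for all integer inputs and involves no condition number. The lower bound holds for $\epsilon\le1/100$, provided both dimensions of $\A$ are at least a constant times $(c+r)/\epsilon^2$ and entries may have logarithmically many bits. For $k\le\min(c,r)/2$ the bound is of order $s(c^2+r^2+k^2/\epsilon^2)$, so the price of accuracy depends on the rank alone. The main tool is a multilevel version of the two-sided sketched estimator of Ye, Ye and Zhang.
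\end{abstract}

\section{Introduction}

Many randomized matrix algorithms first choose a column space and a row space and then fit a small core between them. CUR decomposition, kernel approximation \cite{wzz}, and distributed and streaming PCA \cite{bwz} all contain this step. It is the generalized matrix approximation problem \cite{ft}:
\begin{equation}\label{eq:gma}
\min_{\rk(\X)\le k}\|\A-\M\X\N\|_F ,
\end{equation}
where $\A\in\RB^{m\times n}$, $\M\in\RB^{m\times c}$, $\N\in\RB^{r\times n}$ and $1\le k\le\min(c,r)$. The choice $k=\min(c,r)$ removes the constraint, and $\N=\I$ gives reduced-rank regression.

Boutsidis, Woodruff and Zhong \cite{bwz} solve \eqref{eq:gma} to relative error $\epsilon$ from a two-sided sketch of dimensions $\OM(c/\epsilon^2)\times\OM(r/\epsilon^2)$. Ye, Ye and Zhang \cite{yyz}, whose paper is our starting point, lower this to $\OM(c/\epsilon)\times\OM(r/\epsilon)$, but only without the rank constraint. An instance-dependent refinement of their bound appears in \cite{ywzz}. These results leave open how much information about $(\A,\M,\N)$ the problem really needs, and what the rank constraint costs.

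We answer both questions in the arbitrary partition model of Kannan, Vempala and Woodruff \cite{kvw}, where the input is a sum of shares held by $s$ servers. A linear sketch of size $q$ costs $sq$ words in this model, but lower bounds must cover all interactive protocols. For least squares with one right-hand side, Li, Lin and Woodruff \cite{llw} proved the tight bound $\tilde\Theta(sc^2+sc/\epsilon)$. For PCA, the protocols of \cite{kvw,bwz} use sketches of size $k^2/\epsilon^4$, while the $\epsilon$-dependent lower bound recorded in \cite{bwz} is $\Omega(1/\epsilon^2)$ bits. A bound $\Omega(k^2/\epsilon^2)$ is known for nonadaptive linear sketches that estimate the rank-$k$ residual \cite{llw2}. We know of no earlier tight communication bound for \eqref{eq:gma} with an active rank constraint.

In this paper we show that, for large $m$ and $n$ and up to logarithmic factors, the cost per server is
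\begin{equation}\label{eq:F}
F=c^2+r^2+\frac{(c+r)k}{\epsilon}+\frac{kj}{\epsilon^2},\qquad j=\min\{k,\,c-k,\,r-k\}.
\end{equation}
Table~\ref{tb:comp} compares this with earlier work. In low-rank approximation one typically has $c,r=\Theta(k/\epsilon)$. There the sketch of \cite{bwz} has size $k^2/\epsilon^6$ and the unconstrained sketch of \cite{yyz} has size $k^2/\epsilon^4$, whereas $F=\OM(k^2/\epsilon^2)$.

\begin{table}[h]
\centering
\caption{Words per server for $r\le c$, omitting logarithmic factors. The interactive entries in the first two rows come from sending the sketches of $\M$ and $\N$ first and then only a $c\times r$ matrix.}
\label{tb:comp}
\begin{tabular}{|l|c|c|c|c|}
\hline
Reference & Rank & One round & Interactive & Shown tight\\ \hline
\cite{bwz} & any $k$ & $cr/\epsilon^4+c^2/\epsilon^2$ & $c^2/\epsilon^2$ & no\\ \hline
\cite{yyz} & $k=r$ & $cr/\epsilon^2+c^2/\epsilon$ & $c^2/\epsilon$ & no\\ \hline
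\cite{llw} & $k=r=n=1$ & & $c^2+c/\epsilon$ & yes\\ \hline
Theorems~\ref{thm:bits}, \ref{thm:lower} & $k\le r/2$ & & $c^2+k^2/\epsilon^2$ & yes\\ \hline
Theorems~\ref{thm:bits}, \ref{thm:lower} & $r/2<k\le r$ & & $c^2+cr/\epsilon+r(r-k)/\epsilon^2$ & yes\\ \hline
\end{tabular}
\end{table}

The upper bound rests on two properties of the estimator of \cite{yyz}. Applied to a matrix $\D$ with sketches of $\nu$ rows, its error in fixed directions is governed mainly by $\|\D\|_2/\sqrt\nu$. If $\D$ has rank $\ell$ and is available in factored form, the estimator can be evaluated iteratively with about $\nu\ell$ measurements, without ever learning the sketches of $\M$ and $\N$. We cut the residual of a crude solution into layers, where a layer of rank about $\ell$ has squared spectral norm about $1/\ell$ of the squared residual. Giving that layer $\nu\approx F/\ell$ rows makes all layers equally cheap and equally accurate. The resulting error behaves like isotropic noise of variance $1/F$, and a perturbation lemma for rank-$k$ truncation then yields exactly the last two terms of \eqref{eq:F}. The layering is in the spirit of multilevel Monte Carlo \cite{giles} and of deflation in trace estimation \cite{hutch}. Solving a large sketched regression by preconditioned iteration follows \cite{llw}.

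\section{Notation and Preliminaries}

\subsection{Notation}

The singular values of $\B$ are $\sigma_1(\B)\ge\sigma_2(\B)\ge\cdots$, continued by zeros. We write $\B_k$ for a best rank-$k$ approximation, $\B^\dagger$ for the pseudoinverse, and $\langle\Y,\Z\rangle=\tr(\Y^T\Z)$. By von Neumann's trace inequality,
\begin{equation}\label{eq:vn}
|\langle\Y,\Z\rangle|\le\|\Y\|_F\Big(\sum_{i\le\rk(\Y)}\sigma_i^2(\Z)\Big)^{1/2}.
\end{equation}
The symbol $\lesssim$ hides absolute constants, and $C$ is a sufficiently large absolute constant that may change between uses. We put $\Lambda=\lceil C\log((c+r)/\epsilon)\rceil$, with this constant chosen last. A \emph{$(1+\epsilon)$-solution} is a matrix of rank at most $k$ whose objective in \eqref{eq:gma} is at most $1+\epsilon$ times the minimum.

\subsection{Measurements and Communication}

A \emph{measurement} is the value of a real linear functional of the input. Measurements are made in rounds and may depend on earlier rounds. For known $\S$ and $\Y$, each entry of $\S\M\Y$ is one measurement.

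In the arbitrary partition model, each of $s\ge2$ servers holds three integer matrices with entries of absolute value at most $2^b$. Their sums over the servers are $\A$, $\M$ and $\N$. Each server exchanges bits with a coordinator, who must produce the output. The cost is the worst-case total number of bits. Public randomness and local computation, including real arithmetic, are free.

\subsection{Subspace Embedding}

A \emph{Gaussian sketch} with $\nu$ rows has independent $N(0,1/\nu)$ entries, and a \emph{sign sketch} has independent entries $\pm\nu^{-1/2}$. If $\U$ has orthonormal columns and $\|\U^T\S^T\S\U-\I\|_2\le\delta$, we call $\S$ a $\delta$-embedding of the range of $\U$. The following facts are standard.

\begin{lemma}[\cite{hmt,vershynin}]\label{lem:gauss}
Let $\ell\ge1$. Each statement holds with probability $1-\OM(e^{-\ell})$.
\begin{enumerate}
\item[(a)] A Gaussian or sign sketch with $\nu\ge\ell$ rows is an $\OM(\sqrt{\ell/\nu})$-embedding of a fixed subspace of dimension at most $\ell$.
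\item[(b)] If $\D$ is fixed and $\G$ is standard Gaussian with at most $\ell$ rows, then $\|\G\D\|_2\lesssim\|\D\|_F+\sqrt\ell\,\|\D\|_2$ and $\|\G\D\|_F\lesssim\sqrt\ell\,\|\D\|_F$.
\end{enumerate}
\end{lemma}

\section{Main Result}

Throughout, $1\le k\le\min(c,r)$, $0<\epsilon<1$, and $F,j$ are given by \eqref{eq:F}. We begin with the number of measurements.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, for all real $\A,\M,\N$, makes $\OM(\Lambda^6F)$ adaptive measurements and returns a $(1+\epsilon)$-solution with probability at least $0.9$. It uses $\OM(\Lambda)$ rounds if $k\le\min(c,r)/2$ or $k=\min(c,r)$, and $\OM(\Lambda^3j/\epsilon)$ rounds otherwise.
\end{theorem}

Integer matrices can be exponentially ill-conditioned, and the optimum can be exponentially small. Neither affects the communication.

\begin{theorem}\label{thm:bits}
In the arbitrary partition model, there is a protocol with
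\[
\OM\big(s\Lambda^6F\,(b+\log(smncr/\epsilon))\big)
\]
bits of communication after which, with probability at least $0.9$, all parties hold the same $(1+\epsilon)$-solution. The number of rounds is as in Theorem~\ref{thm:main}.
\end{theorem}

Every term of $F$ is necessary.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/100$, $m,n\ge C(c+r)/\epsilon^2$ and $b\ge C\log(s(c+r)/\epsilon)$. Every protocol that outputs a $(1+\epsilon)$-solution with probability at least $2/3$ on every input uses $\Omega(sF)$ bits, whatever the number of rounds.
\end{theorem}

Simplifying \eqref{eq:F} gives the two main cases.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, and up to a factor $\OM(\Lambda^6(b+\log(mn)))$, the communication complexity of \eqref{eq:gma} is $s(c^2+r^2+k^2/\epsilon^2)$ when $k\le\min(c,r)/2$, and $s(c^2+r^2+cr/\epsilon)$ when there is no rank constraint.
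\end{corollary}

\section{Proof of Main Theorem}

This section proves Theorems~\ref{thm:main} and~\ref{thm:bits}, using the lemmas in Appendix~\ref{app}. We assume that $\epsilon$ is below a small constant and obtain the ratio $1+\OM(\epsilon)$, which suffices after rescaling. A run that exceeds the stated budget is stopped.

\subsection{Preconditioning}\label{sec:pre}

Draw sign sketches $\S,\S'$ with $C(c+r)$ rows, and measure $\S\M$, $\N\S'^T$ and $\S\A\S'^T$. This takes $\OM(c^2+r^2)$ measurements. Replace $\M$ by $\M\J$, where the columns of $\S\M\J$ form an orthonormal basis of the range of $\S\M$, and treat $\N$ likewise. Put
\[
\X_0=(\S\M)^\dagger\S\A\S'^T(\N\S'^T)^\dagger,\qquad \R=\A-\M\X_0\N .
\]
With probability $0.99$, two things hold. First, the sketches are $0.01$-embeddings of the ranges of $\M$ and $\N^T$. The new factors then have the same ranges as the old ones, have full rank, and have singular values in $[0.95,1.05]$. Second, by the main theorem of \cite{yyz} with a constant error parameter,
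\begin{equation}\label{eq:crude}
\|\R\|_F\le2\min_{\X}\|\A-\M\X\N\|_F .
\end{equation}
That theorem requires a $1/2$-embedding and approximate matrix multiplication with error a small multiple of $c^{-1/2}$ and $r^{-1/2}$ on the two sides. Sign sketches of this size have both properties \cite{cw}.

From now on $c,r$ denote the ranks of $\M,\N$; if either is zero, we return zero. We lower $k$ to $\min(k,c,r)$, transpose so that $r\le c$, and set $j=\min(k,r-k)$. We keep the original $F$ and $\Lambda$, so that
\begin{equation}\label{eq:Fineq}
F\ge c^2,\qquad F\ge ck/\epsilon,\qquad F\ge kj/\epsilon^2 .
\end{equation}
Let $\U,\V$ be orthonormal bases of the ranges of $\M,\N^T$. They are used only in the analysis. Define
\[
\X^*=\X_0+\M^\dagger\R\N^\dagger,\qquad \B=\U^T\M\X^*\N\V,\qquad T=\|\R\|_F^2+\|\B-\B_k\|_F^2 .
\]

\begin{proposition}\label{prop:core}
Let $\X_0$ be known, let $\R$ be arbitrary, and let $\M,\N^T$ have full column rank with singular values in $[0.9,1.1]$. With probability $0.95$, one can find $\tilde\X$ of rank at most $k$ with
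\[
\|\M(\X^*-\tilde\X)\N\|_F^2\le\|\B-\B_k\|_F^2+\OM(\epsilon)T .
\]
The algorithm makes $\OM(\Lambda^6F)$ measurements, each of one of $\M$, $\N$, $\R\Ome$ and $\Ps\R$. Here $\Ome$ and $\Ps^T$ are random matrices with $\OM(\Lambda^2\sqrt F)$ columns, drawn in advance.
\end{proposition}

The proposition implies Theorem~\ref{thm:main}. Measuring $\N\Ome$ and $\Ps\M$ costs $\OM(\Lambda^2F)$. After that, $\R\Ome=\A\Ome-\M\X_0(\N\Ome)$ and $\Ps\R=\Ps\A-(\Ps\M)\X_0\N$ are known linear functions of the input. Moreover $\X^*=\M^\dagger\A\N^\dagger$, so for every $\X$,
\[
\|\A-\M\X\N\|_F^2=\|\A-\M\X^*\N\|_F^2+\|\M(\X^*-\X)\N\|_F^2 .
\]
Under the rank constraint, the minimum of the last term is $\|\B-\B_k\|_F^2$. By \eqref{eq:crude}, $T$ is at most four times the squared optimum. The next three subsections prove the proposition and count the rounds.

\subsection{A Multilevel Estimate of the Core}

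Fix $\U_0\in\RB^{c\times p}$ and $\V_0\in\RB^{r\times p}$ with orthonormal columns. They are unknown to the algorithm. We compute $\hat\X$ such that $\hat\B=\U^T\M\hat\X\N\V$ and $\E=\hat\B-\B$ satisfy, with probability $0.99$,
\begin{equation}\label{eq:noise}
\|\E\|_2\le\sqrt{c/F}\,\|\R\|_F,\qquad \|\U_0^T\E\V_0\|_2\le\sqrt{p/F}\,\|\R\|_F .
\end{equation}

\paragraph{Layers.}
Choose an integer $L$ such that $t=\Lambda2^L$ lies between $C\Lambda^2\sqrt F$ and twice that number. Our choice of $\Lambda$ gives $t\le2^\Lambda$, and hence $L\le\Lambda$. Put $\ell_i=\Lambda2^i$. For $1\le i\le L$, let
\[
\R^{(i)}=\R\Ome_i(\Ps_i\R\Ome_i)^\dagger\Ps_i\R
\]
be the approximation of Lemma~\ref{lem:nys} with parameter $\ell_i$. Set $\R^{(0)}=\mathbf0$ and $\R^{(L+1)}=\R$. The layers $\D_i=\R^{(i+1)}-\R^{(i)}$, $0\le i\le L$, sum to $\R$. By Lemma~\ref{lem:nys},
\[
\|\D_i\|_2\lesssim2^{-i/2}\|\R\|_F,\qquad \|\D_i\|_F\lesssim\|\R\|_F .
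\]
Take fresh Gaussian sketches $\S_i,\S_i'$ with $\nu_i=t^2/\ell_i\ge t$ rows, and define
\[
\X^{(i)}=(\S_i\M)^\dagger\S_i\D_i\S_i'^T(\N\S_i'^T)^\dagger .
\]

\paragraph{Error.}
Apply Lemma~\ref{lem:est} with $\ell=p+\Lambda\le2p\Lambda$. Since $\nu_i\ge2^i$, it gives
\[
\big\|\U_0^T(\U^T\M\X^{(i)}\N\V-\U^T\D_i\V)\V_0\big\|_2
\lesssim\sqrt{\frac{p\Lambda}{\nu_i}}\;2^{-i/2}\|\R\|_F=\frac{\Lambda\sqrt p}{t}\|\R\|_F .
\]
With identity matrices in place of $\U_0,\V_0$, the same bound holds with $c$ in place of $p$. In particular $\|\X^{(i)}\|_2\lesssim\|\R\|_F$. Summing over the layers shows that $\X_0+\sum_i\X^{(i)}$ satisfies \eqref{eq:noise} with a factor two to spare. The total failure probability is $\OM(\Lambda e^{-\Lambda})$.

\paragraph{Evaluation.}
Measure all the matrices $\Ps_i\R\Ome_i$. For layer $i$, measure $\S_i\R\Ome_a$ and $\Ps_a\R\S_i'^T$ for $a\in\{i,i+1\}\cap[1,L]$. For $i=L$, also measure the $t\times t$ matrix $\S_L\R\S_L'^T$. Each layer costs $\OM(\nu_i\ell_i)=\OM(t^2)$ measurements, and we obtain
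\[
\S_i\D_i\S_i'^T=\C_i\C_i'^T
\]
with known factors of $\OM(\ell_i)$ columns. These are the only accesses to $\R$. We may therefore take $\Ome=[\Ome_1,\dots,\Ome_L,\S_L'^T]$ and let $\Ps$ stack the $\Ps_i$.

We cannot afford to measure $\S_i\M$. By Lemma~\ref{lem:gauss}(a), however, $\Th=\I-(\S_i\M)^T\S_i\M$ has norm at most $1/2$, and
\[
\sum_{a<\Lambda}\Th^a(\S_i\M)^T\C_i=(\I-\Th^\Lambda)(\S_i\M)^\dagger\C_i .
\]
Each new term needs one product with $\S_i\M$ and one with its transpose, on $\OM(\ell_i)$ known vectors. This costs $\OM(t^2)$ measurements. Treating $\C_i'$ in the same way gives $\X^{(i)}$ up to spectral error $\OM(2^{-\Lambda}\|\R\|_F)=\OM(\|\R\|_F/t)$.

Let $\hat\X$ be $\X_0$ plus the sum of these approximations. Then \eqref{eq:noise} holds. The cost is $\OM(\Lambda^2t^2)=\OM(\Lambda^6F)$. The layers run in parallel, in $\OM(\Lambda)$ rounds.

\subsection{Truncating the Estimate}

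Now condition on $\hat\X$. With probability $0.98$, we find $\tilde\X$ of rank at most $k$ such that $\tilde\B=\U^T\M\tilde\X\N\V$ satisfies
\begin{equation}\label{eq:trunc}
\|\hat\B-\tilde\B\|_F^2\le(1+\OM(\epsilon))\|\hat\B-\hat\B_k\|_F^2 .
\end{equation}
This needs further measurements, because we know $\M^T\M$ and $\N\N^T$ only up to constant factors. If $\rk(\hat\X)\le k$, we return $\hat\X$; this covers $j=0$. Otherwise there are two cases. The first always applies when the original parameters have $k\le\min(c,r)/2$.

\paragraph{Case 1: $F\ge k^2/\epsilon^2$.}
Compute
\[
\hat T=\|\hat\X-\hat\X_k\|_F^2,\qquad p=\min\big\{r,\ k+\lceil100\hat T/\sigma_{k+1}^2(\hat\X)\rceil\big\}.
\]
Then $\sigma_{p+1}(\hat\X)\le\sigma_{k+1}(\hat\X)/10$. Each singular value of $\hat\B$ is between $0.81$ and $1.21$ times that of $\hat\X$. Hence $\beta^2=\sum_{i=k+1}^{3k}\sigma_i^2(\hat\B)$ satisfies $\beta^2\lesssim\min\{\hat T,k\sigma_{k+1}^2(\hat\X)\}$, and so $p\beta^2\lesssim k\hat T$. Let $\P,\Q$ project onto the leading $p$ left and right singular vectors of $\hat\B$.

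Draw fresh Gaussian sketches $\S,\S'$ with $\nu=\lceil C\Lambda F/p\rceil$ rows. Put $\H_1=\U^T\S^T\S\U$, $\H_2=\V^T\S'^T\S'\V$, and
\[
\gamma=\max_{i=1,2}\|\H_i-\I\|_2,\qquad
\eta=\max\{\|\P(\H_1-\I)\P\|_2,\ \|\Q(\H_2-\I)\Q\|_2\}\le\gamma .
\]
Lemma~\ref{lem:gauss}(a) gives $\eta\le p/\sqrt F$ and $\gamma\le\gamma_0\sqrt{cp/F}\le\gamma_0$, where the constant $\gamma_0$ is as small as we wish. Therefore
\begin{equation}\label{eq:etagamma}
(\eta+\gamma^2)\beta^2\lesssim\Big(\frac k{\sqrt F}+\frac{ck}F\Big)\hat T\le2\epsilon\hat T .
\end{equation}

We first truncate $\C=\S\M\hat\X\N\S'^T$ by subspace iteration \cite{hmt}. Its singular values $\sigma_i$ satisfy $\sigma_{p+1}\le\sigma_k/2$. Compute $\Y=(\C\C^T)^\Lambda\C\G$ for a standard Gaussian $\G$ with $p$ columns, and then $\Y^T\C$. Multiplying factor by factor takes $\OM(\Lambda p(\nu+c))=\OM(\Lambda^2F)$ measurements and $\OM(\Lambda)$ rounds.

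Let $\G_1$ hold the components of $\G$ along the leading $p$ right singular vectors of $\C$, and $\G_2$ those along the next $r-p$. With probability $0.99$, $\|\G_2\G_1^{-1}\|_2\le Cr$. For $i\le k$, the vector $\sigma_i^{-2\Lambda-1}\Y\G_1^{-1}\e_i$ then lies within $Cr4^{-\Lambda}\sigma_{p+1}/\sigma_i$ of the left singular vector $\u_i$. Thus
\[
\|\C-(\Y\Y^\dagger\C)_k\|_F^2\le\|\C-\C_k\|_F^2+\sum_{i\le k}\sigma_i^2\|(\I-\Y\Y^\dagger)\u_i\|^2\le\|\C-\C_k\|_F^2+\epsilon\hat T .
\]
The computation also produced $\Y^T\S\M$ and a matrix $\Y'$ with $\Y=\S\M\Y'$. Write $(\Y\Y^\dagger\C)_k=\Y\W\Y^T\C$ with a known $\W$ of rank at most $k$, and return $\tilde\X=\Y'\W\Y^T\S\M\hat\X$. Then $\S\M\tilde\X\N\S'^T=(\Y\Y^\dagger\C)_k$.

It remains to remove the sketches. Let $\Z=\hat\B-\hat\B_k$, $\De=\tilde\B-\hat\B_k$ and $\xi=\|\Z-\De\|_F^2-\|\Z\|_F^2$. Define the self-adjoint map $\HM(\D)=\H_1\D\H_2-\D$, so that
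\[
\|\S\U\D\V^T\S'^T\|_F^2=\|\D\|_F^2+\langle\HM(\D),\D\rangle .
\]
Comparing $\tilde\B$ with $\hat\B_k$ in this sketched norm gives
\[
\xi\le\epsilon\hat T+\langle\HM(\De),2\Z-\De\rangle .
\]
We always have $\|\HM(\D)\|_F\le3\gamma\|\D\|_F$. If $\D=\P\D\Q$, we also have
\[
\|\P\HM(\D)\Q\|_F\le3\eta\|\D\|_F,\qquad\|(\I-\P)\HM(\D)(\I-\Q)\|_F\le\gamma^2\|\D\|_F .
\]
Split $\De=\De_1+\De_2$ by Lemma~\ref{lem:struct}, applied to $\hat\B$. Each $\HM(\De_i)$ has rank at most $4k$, and $\Z=\P\Z\Q+(\I-\P)\Z(\I-\Q)$. Using \eqref{eq:vn} for the first line, we get
\begin{align*}
|\langle\HM(\De),\Z\rangle|&\lesssim(\eta+\gamma^2)\beta\|\De_1\|_F+\gamma\beta\|\De_2\|_F,\\
|\langle\HM(\De),\De\rangle|&\lesssim\eta\|\De_1\|_F^2+\gamma\|\De_2\|_F(\|\De_1\|_F+\|\De_2\|_F).
\end{align*}
Inserting $\|\De_1\|_F\le2\beta+\sqrt\xi$ and $\|\De_2\|_F\le5\sqrt\xi$ yields
\[
\xi\le\epsilon\hat T+\OM\big((\eta+\gamma^2)\beta^2+\gamma\beta\sqrt\xi+\gamma\xi\big).
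\]
For small $\gamma_0$, this and \eqref{eq:etagamma} give $\xi\lesssim\epsilon\hat T$, which is \eqref{eq:trunc}.

\paragraph{Case 2: $F<k^2/\epsilon^2$.}
By \eqref{eq:Fineq}, $j=r-k<k$. We remove the smallest singular directions one at a time; greedy deflation is used similarly in \cite{lazy}. Let $\hat\X=\X_1\Si\X_2$ be a condensed SVD, with $\Si$ of order $d\le r$. Draw fresh Gaussian sketches with $\nu=\OM(\Lambda r/\epsilon^2)$ rows, and put
\[
\M_1=\S\M\X_1,\quad\N_1=\X_2\N\S'^T,\quad\K_1=\M_1^T\M_1,\quad\K_2=\N_1\N_1^T,\quad\C=\M_1\Si\N_1 .
\]
The sketches are $\epsilon$-embeddings of the ranges of $\M\X_1$ and $\N^T\X_2^T$. So $\|\K_i-\I\|_2\le1/2$. For \eqref{eq:trunc}, it suffices to return $\X_1\tilde\Si\X_2$, where $\tilde\Si$ has rank at most $k$ and $\|\M_1(\Si-\tilde\Si)\N_1\|_F\le(1+\OM(\epsilon))\|\C-\C_k\|_F$.

Parametrize the row space of $\C$ by $\v(\z)=\N_1^T\K_2^{-1}\Si^{-1}\z$, $\z\in\RB^d$. Then $\C\v(\z)=\M_1\z$, and
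\begin{equation}\label{eq:quot}
\frac{\|\v(\z)\|}{\|\C\v(\z)\|}=\max_{\x\in\RB^d}\frac{2\x^T\Si^{-1}\z}{\z^T\K_1\z+\x^T\K_2\x}.
\end{equation}
For $i=1,\dots,d-k$ we construct vectors $\z_i,\y_i$. Restrict $\z$ to the known subspace on which $\y_a^T\Si^{-1}\z=0$ for all $a<i$. In the variables $(\z,\x)$, the numerator in \eqref{eq:quot} is a known quadratic form whose spectrum is symmetric about zero. The denominator is the form of a well-conditioned Gram matrix. After scaling the numerator, Lemma~\ref{lem:eig} finds a pair that maximizes the quotient within a factor $1-3\epsilon$. Let $\z_i$ be its first component and $\v_i=\v(\z_i)$. The subspace has codimension less than $i$, so the Courant--Fischer theorem gives
\[
\|\C\v_i\|\le(1+\OM(\epsilon))\,\sigma_{d-i+1}(\C)\,\|\v_i\| .
\]
Next compute $\y_i=\sum_{a<\Lambda}(\I-\K_2)^a\Si^{-1}\z_i$, using $\OM(\Lambda\nu)$ measurements. The vector $\v_i'=\N_1^T\y_i$ satisfies $\|\v_i'-\v_i\|\le2^{-\Lambda}\|\v_i\|$.

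Collect the vectors $\z_i,\y_i,\v_i,\v_i'$ as the columns of $\Z,\Y,\W,\W'$, and set
\[
\tilde\Si=\Si-\Z(\Y^T\Si^{-1}\Z)^{-1}\Y^T .
\]
This formula is invariant under column scaling, so we may analyze it with $\|\v_i\|=1$. We have $\Y^T\Si^{-1}\Z=\W'^T\W$, and the constraints say that $\langle\v_a',\v_i\rangle=0$ for $a<i$. Hence $\|\W'^T\W-\I\|_2\lesssim j2^{-\Lambda}\le\epsilon$ and $\|\W'\|_2\le1+\OM(\epsilon)$. In particular, the inverse exists. The matrix $\tilde\Si$ annihilates $\Si^{-1}\Z$, so its rank is at most $k$. Finally,
\[
\|\M_1(\Si-\tilde\Si)\N_1\|_F=\|\C\W(\W'^T\W)^{-1}\W'^T\|_F\le(1+\OM(\epsilon))\|\C-\C_k\|_F .
\]
There are at most $j$ calls to Lemma~\ref{lem:eig}, and $r<2k$. The cost is $\OM(\Lambda^4kj/\epsilon^2)$ measurements and $\OM(\Lambda^3j/\epsilon)$ rounds. The failure probability is $\OM(j\Lambda e^{-\Lambda})$.

\subsection{Combining the Two Errors}

Let $\xi=\|\B-\tilde\B\|_F^2-\|\B-\B_k\|_F^2$. We must show that $\xi\lesssim\epsilon T$. By \eqref{eq:noise}, $\|\E\|_F^2\le rcT/F\le T$, so $\|\hat\B-\B_k\|_F^2\le4T$. Then \eqref{eq:trunc} gives $\|\hat\B-\tilde\B\|_F^2\le\|\hat\B-\B_k\|_F^2+\OM(\epsilon)T$. Expanding $\hat\B=\B+\E$, we obtain
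\[
\xi\le\OM(\epsilon)T+2\langle\E,\tilde\B-\B_k\rangle .
\]

Now put $\beta^2=\sum_{i=k+1}^{3k}\sigma_i^2(\B)$ and $p=\min\{r,\ k+\lceil4T/\sigma_{k+1}^2(\B)\rceil\}$, with $p=r$ if $\sigma_{k+1}(\B)=0$. Then $\sigma_{p+1}(\B)\le\sigma_k(\B)/2$. Since $\beta^2\le\min\{T,2k\sigma_{k+1}^2(\B)\}$, we also have $p\beta^2\le10kT$.

In \eqref{eq:noise}, take for $\U_0,\V_0$ the leading $p$ singular vectors of $\B$. They do not depend on the sketches used for the layers. Lemma~\ref{lem:struct} and \eqref{eq:vn} give
\begin{align*}
\langle\E,\tilde\B-\B_k\rangle
&\le\sqrt{2j}\,\|\U_0^T\E\V_0\|_2\,(2\beta+\sqrt\xi)+5\sqrt{2k}\,\|\E\|_2\sqrt\xi\\
&\lesssim\sqrt{\frac{kj}F}\;T+\sqrt{\frac{ck}F}\,\sqrt{T\xi}
\ \le\ \epsilon T+\sqrt{\epsilon T\xi},
\end{align*}
where the last step is \eqref{eq:Fineq}. Hence $\xi\lesssim\epsilon T$. This proves Proposition~\ref{prop:core} and Theorem~\ref{thm:main}.\qed

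\subsection{From Measurements to Bits}

We now prove Theorem~\ref{thm:bits}. The coordinator broadcasts every sum it receives, so all parties carry out the same computation. Adding noise to absorb rounding errors follows \cite{pw}; a related perturbation is used in \cite{bwz}.

\paragraph{Exact quantities.}
Up to scaling, the measurements of Section~\ref{sec:pre} are integers of $\OM(b+\log(smn))$ bits, and we send them exactly. Repeating them with fresh sign sketches of constantly many rows gives a two-sided sketch of $\R$ exactly. By Chebyshev's inequality on each side, this yields a number $\tau\in[\|\R\|_F,2\|\R\|_F]$ with probability $0.99$. If $\tau=0$, all measurements of $\R$ are answered by zero.

\paragraph{Approximate measurements.}
Suppose a linear functional of the input is known to have absolute value at most $D$. Its values on the individual shares may be far larger. Each server divides its value by $\delta D/s$, rounds to an integer, and sends the result modulo $\lceil8s/\delta\rceil$. The sum of the residues determines the functional within $\delta D$. The cost is $\OM(s\log(s/\delta))$ bits. Taking $D=2\sqrt c$ handles every unit-norm functional of the preconditioned $\M$ or $\N$.

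For $\R$, orthonormalize the columns of $\Ome$ and $\Ps^T$. Every unit-norm functional in the span of those allowed by Proposition~\ref{prop:core} has the form
\[
\langle\Ph_1,\R\Ome\rangle+\langle\Ph_2,\Ps\R\rangle,\qquad\|\Ph_1\|_F,\|\Ph_2\|_F\le1 .
\]
Round $\Ome,\Ps$ to fixed-point matrices $\bar\Ome,\bar\Ps$ with spectral error at most $\delta$. This changes such a functional by at most $2\delta\tau$. Obtain $\N\bar\Ome$ and $\bar\Ps\M$ exactly, by sending these products for the original integer shares and then applying the known changes of basis. The rounded functional is now a known linear functional of the input, of absolute value at most $4\tau$. So we can learn the unrounded one within $6\delta\tau$.

\paragraph{Simulation.}
Let $\kappa=\epsilon/(C(m+n))$, and let $\Ga_0,\Ga_1,\Ga_2$ be standard Gaussian matrices. Consider an ideal run of Proposition~\ref{prop:core}, with the same $\X_0$, on
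\[
\R'=\R+\kappa\tau\Ga_0,\qquad\M'=\M+\kappa\Ga_1,\qquad\N'=\N+\kappa\Ga_2 .
\]
By Gram--Schmidt, we may assume that the functionals applied to each matrix are orthonormal. Given the past, the next answer is then the unperturbed value plus independent Gaussian noise. Its standard deviation is $\kappa$, or $\kappa\tau$ for $\R'$.

The protocol obtains the approximate unperturbed value and adds this noise from the public randomness. For each history, the two laws of the next answer are within total variation distance $\OM(\delta\sqrt c/\kappa)$. With $\delta=\kappa/(C\Lambda^6F\sqrt c)$, the laws of the two outputs are within $0.01$. The communication is as claimed.

It remains to check the ideal output. With probability $0.99$, we have $\|\M'-\M\|_2\le\epsilon$, $\|\N'-\N\|_2\le\epsilon$ and $\|\R'-\R\|_F\le\epsilon\|\R\|_F$. Proposition~\ref{prop:core} then applies. Because the factors are well conditioned, $\X'^*=\X_0+\M'^\dagger\R'\N'^\dagger$ is within $\OM(\epsilon)\|\R\|_F$ of $\X^*$ in Frobenius norm. For every $\X$,
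\[
\|\M'(\X'^*-\X)\N'\|_F=(1\pm\OM(\epsilon))\|\M(\X^*-\X)\N\|_F\pm\OM(\epsilon)\|\R\|_F .
\]
Thus the guarantee for the perturbed input implies the same guarantee for the original one, with a larger constant. The failure probabilities sum to less than $0.1$.\qed

\section{Proof of the Lower Bound}

We prove Theorem~\ref{thm:lower}. By transposition, assume $r\le c$. Suppose a protocol uses $q_s$ bits. All matrices below are padded with zeros to the required dimensions.

\subsection{Reduction to Two Parties}

We use symmetrization \cite{pvz}. Let Alice and Bob hold integer shares supported on a fixed set of $e$ positions, with entries bounded by $D$. In our instances $e,D\le\mathrm{poly}(c/\epsilon)$.

They publicly draw $i\in\{1,\dots,s-1\}$ and $s-1$ masks, whose entries on those positions are independent and uniform in $\{1,\dots,100eD\}$. Each of the first $s-1$ servers receives one mask, and server $i$ also receives Alice's share. Server $s$ receives Bob's share minus the sum of the masks. The assumption on $b$ makes these inputs legal. Alice simulates server $i$, and Bob simulates everyone else.

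For each $i$, the law of the servers' inputs is within total variation distance $0.01$ of one fixed law. In that law, the first $s-1$ inputs are uniform masks and the last completes the sum. Under it, a random server among the first $s-1$ exchanges more than $q=100q_s/(s-1)$ bits with probability at most $0.01$. Stopping after $q$ bits therefore gives a two-party protocol in which Bob finds a $(1+\epsilon)$-solution with probability at least $0.64$. It suffices to show that $q=\Omega(F)$.

\subsection{The Terms That Depend on the Accuracy}

For $h\le a\le c$ and $\rho\le1/2$, let $\O\in\RB^{a\times h}$ be a uniformly random matrix with orthonormal columns. Alice holds $\G_1$ and Bob holds $\G_2$, where $[\G_1,\G_2]$ has $\lceil Cc/\epsilon^2\rceil$ independent centered Gaussian rows with covariance
\[
\Si=\begin{pmatrix}\I_a&\rho\O\\ \rho\O^T&\I_h\end{pmatrix}.
\]
They scale, round and clip their entries to obtain integer matrices $\bar\G_1,\bar\G_2$ with entries at most $\mathrm{poly}(c/\epsilon)$. By Lemma~\ref{lem:gauss}(a), with probability $0.99$ the normalized Gram matrix of $[\bar\G_1,\bar\G_2]$ lies between $(1-\epsilon)\Si$ and $(1+\epsilon)\Si$. Call the squared objective with $\Si$ in place of this Gram matrix the \emph{population objective}. With probability at least $0.6$, Bob's output minimizes it within a factor $(1+\epsilon)^3/(1-\epsilon)\le1+5\epsilon$.

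\paragraph{The term $ck/\epsilon$.}
Take $a=c$, $h=k$ and $\rho^2=20\epsilon$. Set $\M=\bar\G_1$, $\A=\bar\G_2$ and $\N=\I_k$. If $\X'$ consists of the first $k$ columns of the output, the population objective is
\[
k(1-\rho^2)+\|\X'-\rho\O\|_F^2 .
\]
Thus $\Y=\X'/\rho$ satisfies $\|\Y-\O\|_F^2\le k/4$. It follows that $\|\Y\|_F\le2\sqrt k$ and $\langle\Y,\O\rangle\ge k/2$. Lemma~\ref{lem:frame} gives $q=\Omega(ck/\epsilon)$.

\paragraph{The term $kj/\epsilon^2$.}
Assume $j\ge1$. Take $a=k$, $h=j$ and $\rho=10\epsilon$. Set $\A=\M=[\bar\G_1,\bar\G_2]$ and $\N=\I_{k+j}$, which fit because $k+j\le r$. Let $\X'$ be the leading block of order $k+j$ of the output. The population objective is $\|\Si^{1/2}(\I-\X')\|_F^2$. Its minimum under the rank constraint is $j(1-\rho)$.

Since $\rk(\X')\le k$, Bob can choose an orthogonal projector $\Pii$ of rank $j$ with $\X'\Pii=\mathbf0$. Let $\Y$ be the negative of its upper right $k\times j$ block. Then $\|\Y\|_F\le\sqrt j$, and
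\[
j-2\rho\langle\Y,\O\rangle=\tr(\Si\Pii)\le\|\Si^{1/2}(\I-\X')\|_F^2\le(1+5\epsilon)j(1-\rho).
\]
Hence $\langle\Y,\O\rangle\ge j/4$, and Lemma~\ref{lem:frame} gives $q=\Omega(kj/\epsilon^2)$.

\subsection{The Quadratic Term}

This term is known for least squares \cite{llw}; we include a short reduction. Deciding whether the sum of Alice's and Bob's $c\times c$ matrices over $\mathbb F_2$ is singular requires $\Omega(c^2)$ bits of randomized communication \cite{sw,ss}.

Let $\M$ be the integer sum of the two $0/1$ matrices. Let $\A=\y$ be a public uniform vector in $\{0,1\}^c$, and let $\N=1$. Bob rejects unless the first column $\x$ of the output is rational with odd denominators. Otherwise the players test $\M\x\equiv\y\pmod2$ with $2c$ more bits.

If $\det\M$ is odd, the optimum is zero, and every $(1+\epsilon)$-solution has $\x=\M^{-1}\y$. The test then passes with probability at least $0.64$. If $\det\M$ is even, it passes with probability at most $1/2$. Constantly many repetitions decide singularity, so $q+c=\Omega(c^2)$. We already have $q=\Omega(c)$, and therefore $q=\Omega(c^2)$. This proves Theorem~\ref{thm:lower}.\qed

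\section{Conclusion}

We have determined the communication complexity of generalized matrix approximation for every rank constraint, up to logarithmic factors and the word length, when $\A$ is large and $\epsilon\le1/100$. Accuracy costs $(c+r)k/\epsilon$ words per server, and an active rank constraint adds $kj/\epsilon^2$. Our bounds concern communication and do not limit the precision of local arithmetic. We do not know whether polylogarithmically many rounds suffice for every $k$ strictly between $\min(c,r)/2$ and $\min(c,r)$.

\appendix
\section{Important Lemmas}\label{app}

\begin{lemma}\label{lem:obl}
Let $\U$ have $a$ orthonormal columns, and let $\U_0$ have $a$ rows and at most $\ell$ orthonormal columns. Let $\S$ be a Gaussian sketch with $\nu\ge C(a+\ell)$ rows. Outside an event of probability $\OM(e^{-\ell})$,
\[
\U_0^T(\S\U)^\dagger\S=\U_0^T\U^T+\nu^{-1/2}\J\G(\I-\U\U^T),
\]
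where $\|\J\|_2\le2$ and $\G$ is standard Gaussian with at most $\ell$ rows.
\end{lemma}
\begin{proof}
The matrices $\S\U$ and $\S(\I-\U\U^T)$ are independent. Condition on the first. By Lemma~\ref{lem:gauss}(a), we may assume that its singular values are at least $1/2$. Write $\U_0^T(\S\U)^\dagger=\J\W$, where $\W$ has at most $\ell$ orthonormal rows and $\|\J\|_2\le2$. Then $\sqrt\nu\,\W\S(\I-\U\U^T)$ has the law of $\G(\I-\U\U^T)$.
\end{proof}

The next lemma is a directional, spectral-norm form of the error decomposition in \cite{yyz,ywzz}.

\begin{lemma}\label{lem:est}
Let $\U\in\RB^{m\times c}$ and $\V\in\RB^{n\times r}$ have orthonormal columns. Fix $\D$, and fix $\U_0,\V_0$ with at most $\ell$ orthonormal columns each. Let $\S,\S'$ be independent Gaussian sketches with $\nu\ge C(c+r+\ell)$ rows. With probability $1-\OM(e^{-\ell})$,
\[
\big\|\U_0^T\big[(\S\U)^\dagger\S\D\S'^T(\V^T\S'^T)^\dagger-\U^T\D\V\big]\V_0\big\|_2
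\lesssim\sqrt{\frac\ell\nu}\Big(\|\D\|_2+\frac{\|\D\|_F}{\sqrt\nu}\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:obl} on both sides and expand. The error has three terms. One is $\nu^{-1/2}\J\G(\I-\U\U^T)\D\V\V_0$. Since $\|\D\V\V_0\|_F\le\sqrt\ell\|\D\|_2$, Lemma~\ref{lem:gauss}(b) bounds its norm by $\OM(\sqrt{\ell/\nu}\,\|\D\|_2)$. The second term is symmetric to it.

The third is $\nu^{-1}\J\G\D'\G'^T\J'^T$, where $\D'=(\I-\U\U^T)\D(\I-\V\V^T)$. Two uses of Lemma~\ref{lem:gauss}(b) give
\[
\|\G\D'\G'^T\|_2\lesssim\|\D'\G'^T\|_F+\sqrt\ell\,\|\D'\G'^T\|_2\lesssim\sqrt\ell\,\|\D\|_F+\ell\|\D\|_2 .
\]
The claim follows because $\ell\le\nu$.
\end{proof}

We need a spectral-norm bound for the single-pass approximation of \cite{cw,tyuc}. The argument is standard.

\begin{lemma}\label{lem:nys}
Let $\Ome^T$ and $\Ps$ be independent Gaussian sketches with $\ell'=C\ell$ and $C\ell'$ rows. With probability $1-\OM(e^{-\ell})$, the matrix $\hat\R=\R\Ome(\Ps\R\Ome)^\dagger\Ps\R$ satisfies $\|\R-\hat\R\|_2\lesssim\|\R\|_F/\sqrt\ell$ and $\|\R-\hat\R\|_F\lesssim\|\R\|_F$.
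\end{lemma}
\begin{proof}
Let $\V$ hold the leading $\min(\ell,n)$ right singular vectors of $\R$, so that $\|\R(\I-\V\V^T)\|_2\le\|\R\|_F/\sqrt\ell$. Lemmas~\ref{lem:obl} and~\ref{lem:gauss}(b) give
\[
\|\R-\R\Ome(\V^T\Ome)^\dagger\V^T\|_2\lesssim\|\R\|_F/\sqrt\ell .
\]
Hence $\|(\I-\U\U^T)\R\|_2\lesssim\|\R\|_F/\sqrt\ell$ for an orthonormal basis $\U$ of the range of $\R\Ome$. Almost surely $\hat\R=\U(\Ps\U)^\dagger\Ps\R$. Applying the same two lemmas to $\Ps$, with $\ell'$ in place of $\ell$, proves the spectral bound. Finally $\rk(\hat\R)\le\ell'$, so Weyl's inequality gives $\|\R-\hat\R\|_F^2\le\ell'\|\R-\hat\R\|_2^2+\|\R\|_F^2$.
\end{proof}

A nearly optimal rank-$k$ approximation can be far from the optimal one. The next lemma shows that the large part of the difference has rank at most $2j$ and lies in the leading singular subspaces.

\begin{lemma}\label{lem:struct}
Let $\B\in\RB^{c\times r}$ with $k\le p\le r\le c$ and $\sigma_{p+1}(\B)\le\sigma_k(\B)/2$. Let $\P,\Q$ project onto its leading $p$ left and right singular vectors. Put $j=\min(k,r-k)$ and $\beta^2=\sum_{i=k+1}^{3k}\sigma_i^2(\B)$. Let $\rk(\tilde\B)\le k$ and $\xi=\|\B-\tilde\B\|_F^2-\|\B-\B_k\|_F^2$. Then $\tilde\B-\B_k=\De_1+\De_2$, where $\De_1=\P\De_1\Q$ and
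\[
\rk(\De_1)\le2j,\quad\|\De_1\|_F\le2\beta+\sqrt\xi,\qquad
\rk(\De_2)\le2k,\quad\|\De_2\|_F\le5\sqrt\xi .
\]
\end{lemma}
\begin{proof}
Let $\Pii$ be an orthogonal projector of rank $k$ with $\tilde\B\Pii=\tilde\B$. Then
\[
\xi=\big(\|\B_k\|_F^2-\|\B\Pii\|_F^2\big)+\|\B\Pii-\tilde\B\|_F^2,
\]
and both terms are nonnegative. The matrix $\B'=\B+(\I-\P)\B$ has the same $k$ largest singular values as $\B$. Therefore
\[
\|\B_k\|_F^2\ge\|\B'\Pii\|_F^2=\|\B\Pii\|_F^2+3\|(\I-\P)\B\Pii\|_F^2 .
\]
It follows that $\|(\I-\P)\tilde\B\|_F\le\sqrt{\xi/3}+\sqrt\xi\le2\sqrt\xi$. The same argument for the transposes gives $\|\tilde\B(\I-\Q)\|_F\le2\sqrt\xi$.

Put $\D=\B\Pii-\B_k$ and $\De_1=\P\D\Q$. Then
\[
\De_2=\tilde\B-\P\B\Pii\Q=(\tilde\B-\P\tilde\B\Q)+\P(\tilde\B-\B\Pii)\Q
\]
has rank at most $2k$ and norm at most $5\sqrt\xi$. The rank of $\D$ is at most $2k$. It is also at most $2(r-k)$, because $\D=(\B-\B_k)-\B(\I-\Pii)$. Finally, by \eqref{eq:vn},
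\[
\xi\ge\|\B-\B\Pii\|_F^2-\|\B-\B_k\|_F^2=\|\D\|_F^2-2\langle\D,\B-\B_k\rangle\ge\|\D\|_F^2-2\beta\|\D\|_F .
\]
Hence $\|\De_1\|_F\le\|\D\|_F\le2\beta+\sqrt\xi$.
\end{proof}

The following procedure is shift-and-invert iteration with a variance-reduced solver, as in \cite{garber}. We count its measurements.

\begin{lemma}\label{lem:eig}
Let $\D$ have at most $2r$ columns and $\OM(\Lambda r/\epsilon^2)$ rows, and suppose $\K=\D^T\D$ satisfies $\|\K-\I\|_2\le1/2$. Let $\J$ be known and symmetric, with $\lambda_{\max}(\J)=\|\J\|_2=1$. With probability $1-\OM(\Lambda e^{-\Lambda})$, one can find $\w$ that maximizes $\w^T\J\w/\w^T\K\w$ within a factor $1-3\epsilon$. This takes $\OM(\Lambda^4r/\epsilon^2)$ measurements of $\D$ and $\OM(\Lambda^3/\epsilon)$ rounds.
\end{lemma}
\begin{proof}
The maximum $\theta^*$ lies in $[2/3,2]$. For $\theta^*+\epsilon/6\le\theta\le3$, the least eigenvalue of $\theta\K-\J$ lies between $\frac12(\theta-\theta^*)$ and $\frac32(\theta-\theta^*)$. So $\H=(\theta\K-\J)/6$ satisfies $\alpha\I\preceq\H\preceq\I$, with $\alpha=\epsilon/72$.

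\emph{Solving $\H\x^*=\y$.} Starting from zero, iterate $\x\leftarrow\x-\hat\H\x+\y$. Here $\hat\H$ uses $\D^T\S^T\S\D$ in place of $\K$, for a fresh Gaussian sketch $\S$ with $\nu'=\lceil Cr/\epsilon\rceil$ rows. A step costs $\OM(r/\epsilon)$ measurements. The estimate is unbiased, and
\[
\EB\|(\D^T\S^T\S\D-\K)\x\|^2=\big(\|\K\x\|^2+\tr(\K)\,\x^T\K\x\big)/\nu' .
\]
Thus $\EB\|(\hat\H-\H)\x\|^2\le\alpha\|\x\|^2/32$. The mean squared errors $e_i$ of the iterates satisfy
\[
e_{i+1}\le(1-\alpha)e_i+\tfrac\alpha{16}(e_i+\|\x^*\|^2).
\]
After $\OM(1/\epsilon)$ steps, $e_i\le\|\x^*\|^2/4$. Now measure the exact residual, at cost $\OM(\Lambda r/\epsilon^2)$, and restart on the correction. After $\OM(\Lambda)$ restarts, Markov's inequality gives relative error at most $e^{-4\Lambda}$ with probability $1-e^{-2\Lambda}$.

\emph{Inverse iteration.} Apply $u=C\Lambda$ such solves to a standard Gaussian vector $\g$. With probability $1-\OM(e^{-\Lambda})$, the component of $\g$ along a bottom eigenvector of $\H$ has magnitude at least $e^{-2\Lambda}\|\g\|$. The Rayleigh quotient of $\H^{-u}\g$ is then at most $\frac32\lambda_{\min}(\H)+(2/3)^{2u}e^{4\Lambda}$. The inexact solves change this vector by $\OM(ue^{-4\Lambda})\|\H^{-1}\|_2^u\|\g\|$, which is a relative error of $\OM(ue^{-2\Lambda})$. We therefore obtain a unit vector $\w$ with $\w^T\H\w\le2\lambda_{\min}(\H)$. Measure
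\[
\zeta=\w^T(\theta\K-\J)\w\in\big[\tfrac12(\theta-\theta^*),\,3(\theta-\theta^*)\big].
\]

\emph{Moving the shift.} Start with $\theta=3$. While $\zeta>\epsilon$, replace $\theta$ by $\theta-\zeta/6$ and repeat. Each update multiplies $\theta-\theta^*$ by at most $11/12$ and leaves it at least $\zeta/6>\epsilon/6$. So there are $\OM(\Lambda)$ updates. At termination,
\[
\w^T\J\w/\w^T\K\w\ge\theta-2\epsilon\ge(1-3\epsilon)\theta^* .
\]
There are $\OM(\Lambda^3)$ restarts in total, which gives the stated cost.
\end{proof}

The last lemma uses a result of Hadar, Liu, Polyanskiy and Shayevitz \cite[inequality (10) and Theorems 4 and 5]{hlps}. Suppose two players hold independent pairs of standard Gaussians with correlation $\rho$, and run an interactive protocol of at most $q$ bits, possibly with private randomness. Let $P^\rho$ be the joint law of the transcript and one player's input. Then $D_{\rm KL}(P^\rho\|P^0)\le\rho^2q$.

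\begin{lemma}\label{lem:frame}
Let $1\le h\le a$ and $0<\rho<1$, and let $\O\in\RB^{a\times h}$ be uniformly random with orthonormal columns. Alice holds a standard Gaussian matrix $\G_1$ with $a$ columns. Bob holds $\G_2=\rho\G_1\O+\sqrt{1-\rho^2}\,\Z$, with $\Z$ independent and standard Gaussian. Suppose that after a public-coin protocol of $q$ bits, Bob outputs $\Y$ such that $\|\Y\|_F\le2\sqrt h$ and $\langle\Y,\O\rangle\ge h/4$ with probability at least $0.6$. Then $q=\Omega(ah/\rho^2)$.
\end{lemma}
\begin{proof}
Fix $\O$ and the public coins. The entries of $\G_1\O$ and $\G_2$ form independent $\rho$-correlated pairs, and $\G_1(\I-\O\O^T)$ acts as private randomness for Alice. Apply the quoted inequality and average over $\O$ and the coins. The law of $(\O,\Y)$ then has divergence at most $\rho^2q$ from its law when the same protocol is run with correlation zero.

Under the latter law, $\Y$ is independent of $\O$. The success probability $\pi_0$ is then at most $1/2$, by the symmetry $\O\mapsto-\O$.

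For a second bound, realize $\O$ as the polar factor of a standard Gaussian $\Ga\in\RB^{a\times h}$. Rotational invariance gives $\EB[\Ga\mid\O]=\mu\O$, where $\mu=\EB\|\Ga\|_*/h$ and $\|\cdot\|_*$ is the nuclear norm. We have
\[
2ah/\pi\le(\EB\|\Ga\|_F)^2\le\EB\|\Ga\|_*\,\EB\|\Ga\|_2\le2\sqrt a\;\EB\|\Ga\|_* ,
\]
so $\mu\ge\sqrt a/\pi$. For fixed $\Y$, Jensen's inequality gives $\EB e^{\lambda\mu\langle\Y,\O\rangle}\le e^{\lambda^2\|\Y\|_F^2/2}$ for all $\lambda$. The Chernoff bound yields $\pi_0\le\exp(-ah/(128\pi^2))$.

An event of probability at least $0.6$ under one law and at most $\min\{1/2,e^{-\Omega(ah)}\}$ under another forces divergence $\Omega(ah)$. Hence $\rho^2q=\Omega(ah)$.
\end{proof}

\end{document}
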